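# Batched Robust Kernelized Bandits: When $O(\log\log T)$ Batches Are Not Enough

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the batched maximization of a worst-case value $\min_\theta f(x,\theta)$ from $T$ noisy queries, where $x\in[0,1]^p$, $\theta\in[0,1]^q$, and $f$ has bounded norm in a Matérn-$\nu$ reproducing kernel Hilbert space (RKHS). Ma, Chen and Scarlett (2026) show that $O(\log\log T)$ batches give the same regret here as in the non-robust problem. We determine how many batches are needed to approach the minimax regret, which is polynomially smaller.

Depending on $(\nu,p,q)$, near-optimal cumulative regret takes $\Theta(\log\log T)$, $\Theta((\log\log T)^2)$ or $\Theta(\log T/\log\log T)$ batches, with a transition at $q=2\nu$. Near-optimal simple regret takes $\Theta(1)$, $\Theta(\log\log T)$ or $\Theta(\log T/\log\log T)$ batches. More generally, we find the trade-off between regret and batches up to a constant factor in the number of batches. The upper bounds use fixed batch sizes, and the lower bounds allow adaptive ones. The results cover all dimensions for $1\le\nu\le2$, apart from one boundary case, and an explicit range of dimensions for every other $\nu$.

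## 1 Introduction

Expensive experiments are often run in parallel, so a black-box optimizer should wait for feedback as rarely as possible. For kernelized bandits with the Matérn kernel, the price of doing so is well understood. Near-optimal cumulative regret takes $\Theta(\log\log T)$ batches (Li and Scarlett, 2022; Ma et al., 2026), and near-optimal simple regret takes one (Vakili et al., 2021).

Ma et al. (2026) carry the cumulative regret guarantee over to robust objectives, with the same number of batches. This suggests that robustness has no effect on how much adaptivity is needed. We show that it has a large effect in a standard robust problem, that of choosing a design $x$ which performs well for every value of an uncontrollable parameter $\theta$ (Bogunovic et al., 2018).

The reason is that one bad value of $\theta$ is enough to reject $x$, and the RKHS norm limits how many such values can be well hidden. An optimal algorithm therefore rejects most designs at a coarse resolution, and searches the others at finer and finer resolutions. Each refinement has to wait for feedback.

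Our contributions are as follows:

- We determine the number of batches needed to come within a factor $\Lambda$ of the minimax regret, for $\Lambda$ ranging from polylogarithmic to a small power of $T$ (Theorem 1). The minimax exponent, which serves as the benchmark, is derived along the way.
- For upper bounds, we give a beam search over dyadic cells that uses fixed batch sizes (Theorem 2).
- For lower bounds, we build a random function whose maximizer can only be uncovered a few scales at a time, even with adaptive batch sizes (Theorem 3).

For example, take $p=q=1$. Near-optimal cumulative regret then takes $\Theta((\log\log T)^2)$ batches for $\nu=3/2$ and $\nu=5/2$, and $\Theta(\log T/\log\log T)$ batches for $\nu=1/2$.

### 1.1 Related Work

**Kernelized bandits.** Up to logarithmic factors, the standard Matérn problem in dimension $d$ has minimax regret $T^{(\nu+d)/(2\nu+d)}$ (Scarlett et al., 2017; Li and Scarlett, 2022). This is $\sqrt{T\gamma_T}$, where $\gamma_T$ is the maximum information gain. Ma and Scarlett (2026) prove a lower bound of this form for general kernels.

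**Batched settings.** Grids with $O(\log\log T)$ batches go back to Cesa-Bianchi et al. (2013) and Perchet et al. (2016). Lower bounds for adaptive grids are known for finitely many arms (Gao et al., 2019), Lipschitz functions (Feng et al., 2022) and kernels (Ma et al., 2026). Their arguments locate a single batch that is too long, whereas ours must force many batches into each of many time windows. Additional batches can also be forced by limiting memory (Lyu and Huang, 2026), which we do not do.

**Robust settings.** The best published upper bounds that we know of for our problem are those of Ma et al. (2026, Theorem 3). They hold for general perturbation sets, and are near-optimal for Euclidean balls of fixed radius (Bogunovic et al., 2018; Cai and Scarlett, 2021). The lower bounds for balls do not apply to uncontrollable parameters.

**Techniques.** Counting the cells on which a Sobolev function is badly approximated is due to Birman and Solomyak (1967). Local polynomial fits are used for noisy optimization by Wang et al. (2018). We also use barycentric spanners (Awerbuch and Kleinberg, 2008) and the maximal-simplex idea behind quantitative Helly theorems (Bárány et al., 1982). The lower bound combines round elimination (e.g., Agarwal et al., 2017), Mandelbrot's fractal percolation (see Chayes et al., 1988), and size-biasing along a spine (Lyons et al., 1995).

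## 2 Problem Setup

Let $p,q\ge1$ and $d=p+q$. The unknown function $f:[0,1]^p\times[0,1]^q\to\mathbb R$ satisfies $\|f\|_k\le\Psi$, where $k$ is the unit-variance Matérn kernel with smoothness $\nu$ and length-scale $l$. Define
$$g(x)=\min_\theta f(x,\theta),\qquad g^*=\max_x g(x),\qquad \Delta(x)=g^*-g(x).$$

At time $t$ the algorithm picks $(x_t,\theta_t)$, which produces $f(x_t,\theta_t)$ plus independent $N(0,\sigma^2)$ noise. Observations are released only at batch endpoints. With *fixed* batches the endpoints are set in advance. With *adaptive* batches each endpoint is chosen at the preceding one. Algorithms may be randomized.

The cumulative regret is $R_T=\sum_{t\le T}\Delta(x_t)$. The simple regret is $\Delta(x^{(T)})$, where $x^{(T)}$ is reported after the last batch. This is the robust setting of Ma et al. (2026, Section 2.2), with perturbation radius $0$ and with $\|x-x'\|$ as the "distance" between $(x,\theta)$ and $(x',\theta')$.

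The parameters $(p,q,\nu,l,\Psi,\sigma)$ are fixed and known. All constants, including those in $\lesssim$ and $\asymp$, depend only on them. We write $L=\log T$ and assume that $T$ is sufficiently large.

## 3 The Trade-off Between Regret and Batches

Define a *search exponent* and a *checking exponent*,
$$\kappa_s=\max\Big\{\frac{2d}{2\nu+p},\ \frac q\nu\Big\},\qquad \kappa_c=\frac{p}{\min\{\nu,2\}}.$$
The first term of $\kappa_s$ is the larger one when $q<2\nu$, and both equal $2$ when $q=2\nu$. Set
$$\kappa=\max\{\kappa_s,\kappa_c\},\qquad \epsilon_*=T^{-1/(2+\kappa)},\qquad \rho=\frac{2\nu+p}{d}.$$

An algorithm *attains factor $\Lambda$* for cumulative regret if $\mathbb E[R_T]\le\Lambda T\epsilon_*$ whenever $\|f\|_k\le\Psi$. For simple regret the requirement is $\mathbb E[\Delta(x^{(T)})]\le\Lambda\epsilon_*$.

**Theorem 1.** *In each regime of the table there are constants $c_0,z_0$ such that the following hold.*

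*(a) No algorithm, even a fully sequential one, attains factor $L^{-c_0}$ for either kind of regret.*

*(b) Suppose that*
$$L^{c_0}\le\Lambda\le T^{1/z_0},\qquad\text{and let}\quad z=\frac{\log T}{\log\Lambda}.\tag{1}$$
*Then the least number of batches that attains factor $\Lambda$ is as follows, for both fixed and adaptive batches.*

| Regime | Condition | Cumulative regret | Simple regret |
|---|---|---|---|
| I | $\kappa_c>\kappa_s$, $1\le\nu\le2$ | $\Theta(\log z)$ | $\Theta(1)$ |
| II | $\kappa_c<\kappa_s$, $q>2\nu$ | $\Theta(\log z)$ | $\Theta(\log z)$ |
| III | $\kappa_c\le\kappa_s$, $q<2\nu$ | $\Theta((\log z)^2)$ | $\Theta(\log z)$ |
| IV | $\kappa_c\le\kappa_s$, $q=2\nu$ | $\Theta(z)$ | $\Theta(z)$ |

Thus $T\epsilon_*$ and $\epsilon_*$ are the minimax rates up to logarithmic factors. A polylogarithmic $\Lambda$ gives $z\asymp\log T/\log\log T$, and hence the counts in the abstract. Theorem 1 follows from Theorems 2 and 3 below.

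**Remark 1.** Let the number of batches $B$ range from a large constant up to a small multiple of the number needed for near-optimality. The best factor for cumulative regret is then $T^{\exp(-\Theta(B))}$ in Regimes I and II, as in the standard problem. It is $T^{\exp(-\Theta(\sqrt B))}$ in Regime III and $T^{\Theta(1/B)}$ in Regime IV. In the last two regimes, every algorithm with $O(\log\log T)$ batches loses a factor of at least $\exp((\log T)^{1-o(1)})$.

**Remark 2.** The guarantee of Ma et al. (2026) corresponds to the exponent $d/\nu$ in place of $\kappa$. We have $\kappa<d/\nu$ in all four regimes, so a constant number of batches already improves on it polynomially. For $\nu=1/2$ and $p=q=1$, their bound is $T^{5/6}$ and the minimax rate is $T^{3/4}$, up to logarithmic factors.

**Remark 3.** For $1\le\nu\le2$, the table omits only the case $p=q>2\nu$. There, part (a) and the simple regret entry of Regime II still hold, and our bounds place the cumulative entry between $\log z$ and $(\log z)^2$. For any other $\nu$, the table includes all dimensions with $q>p\max\{1,\nu/2\}$.

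## 4 Upper Bounds

### 4.1 Preliminaries

Fix an accuracy $\epsilon\in(0,1)$. Informally, a cell of side $w$ in $[0,1]^p$ is *rough* if local polynomials at resolution $w$ miss $f$ by more than $\epsilon$ somewhere above it. The norm bound allows only $O(w^{2\nu}/\epsilon^2)$ rough cells, so their volume is at most of order
$$\pi(w)=w^{2\nu+p}/\epsilon^2.$$
Scanning all $\theta$ above this volume at a finer resolution $w'$ takes about $\pi(w)(w')^{-d}$ points. A budget of $M$ points per batch therefore suggests the *ladder*
$$w_0=\epsilon^{2/(2\nu+p)},\qquad \pi(w_{i-1})\,w_i^{-d}=M.\tag{2}$$
Write $M=\epsilon^{-\kappa_s}e^{\zeta}$ with $\zeta>0$, and let $r(\epsilon,\zeta)$ be the first $i$ with $w_i\le\epsilon^{1/\nu}$.

**Lemma 1.** *One step of the recursion (2), started from any $w\in[\epsilon^{1/\nu},w_0]$, divides $w$ by at least $e^{\zeta/d}$. With $v_0=\frac{p\log(1/\epsilon)}{\nu(2\nu+p)}$,*
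$$r(\epsilon,\zeta)=\Big\lceil\frac{\log(1+|2\nu-q|\,v_0/\zeta)}{|\log\rho|}\Big\rceil\ \text{ if }q\ne2\nu,\qquad r(\epsilon,\zeta)=\Big\lceil\frac{dv_0}{\zeta}\Big\rceil\ \text{ if }q=2\nu.$$

### 4.2 The Algorithm and Its Regret

The algorithm runs in phases with decreasing accuracies $\epsilon$. Each phase descends the ladder, performing one two-batch *round* at each side $w$:

1. **Scan.** Fit local polynomials above the current cells.
2. **Check.** Measure $f$ directly at the values of $\theta$ that the fit identifies as bad. This gives upper bounds on $g$ that remain valid where the fit is wrong.
3. **Eliminate.** Discard the points whose upper bound is below a known lower bound on $g^*$.
4. **Select.** Pass the $\lceil w^{2\nu}/\epsilon^2\rceil$ cells with the largest upper bounds to the next round.

The algorithm does not need to know which cells are rough. The selected cells are numerous enough for the fit to be accurate on average over them. Hence, if the optimal cell is displaced, the cells that displace it are nearly optimal on average.

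**Theorem 2.** *For all $\nu,p,q$ there are $c_0,z_0$ such that, under (1), factor $\Lambda$ is attained with the following numbers of fixed batches, for cumulative and simple regret respectively:*

- *$O(\log z)$ and $O(1)$ if $\kappa_c>\kappa_s$;*
- *$O((\log z)^2)$ and $O(\log z)$ if $q\ne2\nu$;*
- *$O(z)$ and $O(z)$ if $q=2\nu$.*

*In Regime II, $O(\log z)$ batches also suffice for cumulative regret.*

The full algorithm and the proof are in Appendix B. The square comes from $\log z$ phases with up to $\log z$ rounds each. In Regime II the coarse rounds are cheap, and the phases can share them.

## 5 Lower Bounds

**Theorem 3.** *Suppose that $\kappa=\kappa_s$ or that Regime I holds. For suitable $c_0,z_0$, no algorithm attains factor $L^{-c_0}$. Under (1), attaining factor $\Lambda$ with adaptive batches requires:*

- *$\Omega(\log z)$ batches for cumulative regret in Regime I;*
- *$\Omega(\log z)$ batches for either regret if $\kappa=\kappa_s$ and $q\ne2\nu$;*
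- *$\Omega((\log z)^2)$ batches for cumulative regret in Regime III;*
- *$\Omega(z)$ batches for either regret in Regime IV.*

The proof is in Appendix C, and we outline it here. Each coarse cell is either spoiled by a dip at a random $\theta$, or subdivided and treated in the same way. One nested sequence of cells, the spine, leads to a point with no dip. A spine cell looks like a spoiled cell until it has been sampled heavily. This limits each batch to one step of the ladder (2).

For the squared bound, we place $\Theta(\log z)$ such functions side by side, with different amplitudes. When $q<2\nu$, the search in each of them cannot make progress before a certain time, and low regret requires it to end by a later time. These windows are disjoint. Under one common distribution of $f$, each is likely to contain $\Omega(\log z)$ batch endpoints.

## 6 Conclusion

We have shown that robustness can increase the number of batches needed for near-optimal regret, and have determined by how much in four regimes. The leading constants remain open. For simple regret in Regimes II and III, our proofs place the count between $\log z/|\log\rho|-O(1)$ and $2\log z/|\log\rho|+O(1)$. Also open are the case $\kappa_c>\kappa_s$ with $\nu\notin[1,2]$, and the cumulative count when $\kappa_c=\kappa_s$ and $q>2\nu$.

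## Appendix A: Auxiliary Results

Let $s=\nu+d/2$. The Matérn RKHS on $\mathbb R^d$ is $H^s(\mathbb R^d)$ with an equivalent norm (Wendland, 2005, Corollary 10.13). The RKHS on the cube consists of restrictions, with the minimal extension norm. We identify $f$ with its minimal extension, and note that $|f|\le\Psi$.

Let $\lfloor w\rfloor_2$ be the largest power of two not exceeding $w$. A *$w$-cell* is a closed dyadic subcube of $[0,1]^p$ with side $\lfloor w\rfloor_2$.

**Proof of Lemma 1.** In the variable $v=\log(w/\epsilon^{1/\nu})$, the recursion is $v\mapsto\rho v-\frac1d\log(M\epsilon^{q/\nu})$, started at $v_0$. The decrement is affine in $v$. It equals $\frac1d\log(M\epsilon^{q/\nu})$ at $0$ and $\frac1d\log(M\epsilon^{2d/(2\nu+p)})$ at $v_0$. The smaller of these is $\zeta/d$, which proves the first claim.

If $q\le2\nu$, the successive decrements are $\rho^i\zeta/d$ for $i\ge0$. If $q>2\nu$, then $v_i+\frac{\zeta}{q-2\nu}=\rho^i\big(v_0+\frac{\zeta}{q-2\nu}\big)$. Solving $v_i\le0$ gives the formulas. ∎

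For a cell $Q$, define its *roughness*
$$e(Q)=\max_{Q'}\ \inf_{\deg P\le\lfloor s\rfloor}\ \sup_{Q\times Q'}|f-P|,$$
where $Q'$ ranges over the dyadic subcubes of $[0,1]^q$ with the same side as $Q$, and $P$ over polynomials. Then $e(Q)\le\Psi$, and $e$ cannot increase on passing to a subcell.

**Lemma 2.** *(a) Any family of at most $m$ $w$-cells satisfies $\sum_Qe(Q)\lesssim\sqrt m\,w^\nu$.*

*(b) On a cell of side $h\le1/2$, each $f(\cdot,\theta)$ is uniformly within $O\big(h^{\min\{\nu,2\}}\sqrt{\log(1/h)}\big)$ of an affine function.*

*Proof.* (a) On the unit cube, the $H^s$ distance to the polynomials of degree at most $\lfloor s\rfloor$ is bounded by a constant times the $H^s$ seminorm. This is the Bramble–Hilbert lemma (Dupont and Scott, 1980, including fractional orders). Since $s>d/2$, Sobolev embedding gives the same bound in the uniform norm. By scaling, the error on $Q\times Q'$ is $O(w^\nu|f|_{H^s(Q\times Q')})$. The squared seminorms over cubes with disjoint interiors sum to at most $|f|^2_{H^s(\mathbb R^d)}$. Hence $\sum_Qe(Q)^2\lesssim w^{2\nu}$, and Cauchy–Schwarz gives the claim.

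(b) Split the Fourier transform of $f$ at radius $1/h$. By Cauchy–Schwarz, the high-frequency part is uniformly $O(h^\nu)$, and the second derivatives of the low-frequency part are at most a constant times
$$\Big(\int_{|\omega|\le1/h}|\omega|^4(1+|\omega|^2)^{-s}\,d\omega\Big)^{1/2}\lesssim h^{\min\{\nu,2\}-2}\sqrt{\log(1/h)}.$$
Apply Taylor's theorem to the latter part. ∎

For a tuple $\mathbf x=(x_j)$ of affinely independent points, let
$$Z(\mathbf x)=\Big\{\sum_jb_jx_j:\ \sum_jb_j=1,\ |b_j|\le1\Big\},\qquad Z(\emptyset)=\emptyset.$$
Suppose that $\mathbf x$ spans a simplex of maximal volume in a compact convex set $S$, with volume measured in the affine hull of $S$. Then $S\subseteq Z(\mathbf x)$ by Cramer's rule.

**Lemma 3.** *Let $S\subset\mathbb R^p$ be nonempty, compact and convex. Let $(a_\theta)$ be finitely many affine functions on $S$, and let $G=\min_\theta a_\theta$.*

*(a) Some set $W$ of at most $p+1$ indices satisfies $\max_S\min_{\theta\in W}a_\theta=\max_SG$.*

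*(b) For every level $t$, there are a possibly empty tuple $\mathbf x$ in $S_t=\{x\in S:G(x)\ge t\}$ and a set $W$ of at most $2(p+1)^2$ indices such that $\{x\in S:\min_{\theta\in W}a_\theta(x)\ge t\}\subseteq Z(\mathbf x)$.*

*Proof.* By Helly's theorem, if finitely many convex sets in $\mathbb R^p$ have no common point, then neither do some at most $p+1$ of them. For (a), apply this to the sets $\{x\in S:a_\theta(x)>\max_SG\}$. For (b) with $S_t$ empty, apply it to $\{x\in S:a_\theta(x)\ge t\}$.

Otherwise, let $\mathbf x$ span a maximal simplex in $S_t$. Then $Z(\mathbf x)\supseteq S_t$ is an intersection of at most $2p+2$ closed half-spaces $H$. For each $H$, apply Helly's theorem to $\{x\in S\setminus H:a_\theta(x)\ge t\}$. Let $W$ be the union of the resulting index sets. ∎

## Appendix B: Proof of Theorem 2 (Upper Bounds)

The RKHS ball is equicontinuous, so we may restrict $\theta$ to a finite set $\Theta$ while changing $g$ by at most $1/T$. We do so throughout. No query count below depends on $|\Theta|$.

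To *measure* a point at accuracy $\epsilon$ is to average $\lceil6\sigma^2L/\epsilon^2\rceil$ fresh queries of it. There will be at most $T$ measurements. With probability at least $1-2T^{-2}$, each is within its stated accuracy. The complementary event contributes negligibly to the expected regret, and we argue on the good event.

### B.1 One Round

Let $h=(\epsilon_*/L)^{1/\min\{\nu,2\}}$, and call the $h$-cells *atoms*. By Lemma 2(b), each $f(\cdot,\theta)$ is within $\epsilon_*$ of an affine function on each atom.

For each atom $F$ we maintain a compact convex set $S_F\subseteq F$, initially $F$. The atom is *live* if $S_F\neq\emptyset$. A live atom also has a tuple $\mathbf x_F$ of *anchors* in $F$ with $S_F\subseteq Z(\mathbf x_F)$, initially spanning a maximal simplex. If $f(\cdot,\theta)$ is known to within $\eta$ at the anchors, then affine interpolation has error on $S_F$ at most
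$$(p+1)(\eta+\epsilon_*)+\epsilon_*.\tag{3}$$
We also maintain a threshold $\lambda$, initially $-\Psi$, and an *incumbent list* of points, initially one arbitrary point.

A round takes an accuracy $\epsilon\in[\epsilon_*,1]$, a side $w\ge\epsilon^{1/\nu}$, and a family of *parent* cells no smaller than $w$-cells. It processes every $w$-cell $Q$ that lies in a parent and contains a live atom.

**Scan (one batch).** For each dyadic $Q'\subseteq[0,1]^q$ with the same side as $Q$, let $Y$ be the product of the set of anchors of the live atoms of $Q$ with $\Theta\cap Q'$. Choose a barycentric spanner of $Y$. This consists of $O(1)$ points $y_j\in Y$ and weights $|b_j(y)|\le1$ such that $P(y)=\sum_jb_j(y)P(y_j)$ for all $y\in Y$ and all polynomials $P$ of degree at most $\lfloor s\rfloor$. It exists by maximizing a determinant.

Measure the $y_j$, and use the weights to estimate $f$ on $Y$. For each live atom $F\subseteq Q$ and each $\theta$, let $a_\theta$ be the affine interpolant of these estimates at $\mathbf x_F$. Let $G=\min_\theta a_\theta$.

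**Check (one batch).** For each such atom, apply Lemma 3(a) on $S_F$. Also apply Lemma 3(b) at the levels $\lambda-2^j\epsilon$ for $0\le j\le\lceil\log_2T\rceil$, obtaining tuples $\mathbf x^j$. Let $W$ be the union of all the index sets, so that $|W|\lesssim L$.

Measure $(x,\theta)$ for every anchor $x$ and every $\theta\in W$. Let $\tilde a_\theta$ be the resulting affine interpolants, and set
$$U=\min_{\theta\in W}\tilde a_\theta+(2p+3)\epsilon.$$
The atom's *score* is $\max_{S_F}U$. Its *representative* is a maximizer of $G$ on $S_F$.

**Eliminate.** Replace $S_F$ by $\{x\in S_F:U(x)\ge\lambda\}$, which is convex. If it is nonempty, replace the anchors by $\mathbf x^j$ for the least $j$ with $S_F\subseteq Z(\mathbf x^j)$. If there is no such $j$, keep the anchors.

**Select.** Each processed cell takes the score and representative of its highest-scoring atom. Let $m=\lceil w^{2\nu}/\epsilon^2\rceil$. The *beam* consists of the $m$ highest-scoring cells, or of all processed cells if there are fewer. If the beam has $m$ cells, the round makes a *record*, consisting of the least score in the beam and the list of its $m$ representatives.

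**Lemma 4.** *For each processed atom $F\subseteq Q$:*

*(a) $U\ge g$ on $S_F$;*

*(b) the value of $g$ at the representative is at least the score minus $O(\epsilon+e(Q))$;*

*(c) if $F$ stays live, its new anchors satisfy $g\ge\lambda-O(\epsilon+e(Q))$.*

*Proof.* Here $S_F$ denotes the set before elimination. By (3), $|\tilde a_\theta-f(\cdot,\theta)|\le(2p+3)\epsilon$ on $S_F$, which gives (a).

The scan estimates have error $O(\epsilon+e(Q))$, because the spanner reproduces polynomials with bounded weights. By (3) again, there is $\eta\asymp\epsilon+e(Q)$ such that on $S_F$,
$$|G-g|\le\eta,\qquad U\le\min_{\theta\in W}a_\theta+\eta.$$
Lemma 3(a) now bounds the score by $\max G+\eta$, which gives (b).

Every surviving point has $\min_{\theta\in W}a_\theta\ge\lambda-\eta$. It therefore lies in $Z(\mathbf x^j)$ for the least $j\geq 0$ with $2^j\epsilon\ge\eta$. This $j$ is in the allowed range, since $\eta=O(1)$. So the index chosen by the algorithm has $2^j\epsilon\lesssim\eta$. The new anchors satisfy $G\ge\lambda-2^j\epsilon$, which gives (c). ∎

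Fix a maximizer $x^*$ of $g$ and an atom containing it. As long as $\lambda\le g^*$, part (a) shows that $x^*$ is never eliminated from this atom, and that the atom always scores at least $g^*$.

A *chain of accuracy $\epsilon$* is a sequence of rounds with accuracies at most $\epsilon$. The first has parent $[0,1]^p$, each later one has the preceding beam as its parents, and the last has $m=1$.

**Lemma 5.** *There is a constant $c_1$ with the following property. Suppose that $\lambda\le g^*$ has held so far, and let $u$ be the largest recorded score in a chain of accuracy $\epsilon$. Then $u\ge g^*$, and the average of $g$ over the corresponding list is at least $u-c_1\epsilon$.*

*Proof.* Follow the atom of $x^*$. If its cell is left out of some beam, that round records a score of at least $g^*$. Otherwise the last round does. For the second claim, Lemma 2(a) shows that the average roughness of a beam with $m$ cells is $O(w^\nu/\sqrt m)=O(\epsilon)$. Now apply Lemma 4(b). ∎

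### B.2 The Schedule and the Regret

Fix $a\in[3/4,1)$, with $a>\rho$ if $\rho<1$. Define
$$\Lambda_\ell=\epsilon_*^{-a^\ell},\qquad\epsilon_\ell=\epsilon_*\Lambda_\ell,\qquad M=\epsilon_*^{-\kappa}=T\epsilon_*^2,\qquad N_\ell=\big\lceil L^{3+\kappa_c}\,T/\Lambda_\ell^2\big\rceil.$$
Let $K$ be the last index with $\Lambda_K\ge\sqrt\Lambda$. For large $z_0$ we have $K\ge1$, $\Lambda_K\le\Lambda^{2/3}$ and $a^{-K}\le z$.

Phase $\ell=1,\dots,K$ is a chain of rounds at accuracy $\epsilon_\ell$. Its sides are $w_1,\dots,w_r$ from the ladder (2) for $(\epsilon_\ell,M)$, with $w_r$ replaced by $\epsilon_\ell^{1/\nu}$. Each of its batches is padded to length $N_\ell$ with uniform draws from the incumbent list.

At the end of the phase, take the best record, set $\lambda=u-c_1\epsilon_\ell$, and make its list the incumbent. If there is no record, which can only happen off the good event, change nothing. After phase $K$, one last batch draws from the incumbent list until time $T$.

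By Lemma 5 and induction, throughout phase $\ell$ we have $0\le g^*-\lambda\lesssim\epsilon_{\ell-1}$, and the incumbent list has average gap $O(\epsilon_{\ell-1})$. For $\ell=1$ this holds because $\epsilon_0=1$.

**Number of batches.** The slack in phase $\ell$ is
$$\zeta_\ell=\kappa\log\Lambda_\ell+(\kappa-\kappa_s)\log(1/\epsilon_\ell).$$
Thus $\log(1/\epsilon_\ell)/\zeta_\ell$ is $O(a^{-\ell})$ in general, and $O(1)$ if $\kappa_c>\kappa_s$. By Lemma 1, phase $\ell$ has $O(1)$, $O(\ell)$ and $O(a^{-\ell})$ rounds in the three cases of the theorem. The totals are $O(\log z)$, $O((\log z)^2)$ and $O(z)$, all of which are $O(L)$.

**The queries fit.** Each round of phase $\ell$ has at most $m'$ parents, all of them $w'$-cells, where
$$m'(w')^p\lesssim1,\qquad m'(w')^pw^{-d}\lesssim M,\qquad (w')^\nu/\sqrt{m'}\lesssim\epsilon_{\ell-1}.\tag{4}$$
For rounds after the first, this follows from (2) and $m'(w')^p\le2\pi(w')$. For the first round, we regard all $w'$-cells with $w'=\epsilon_{\ell-1}^{2/(2\nu+p)}$ as the parents, which does not change the round.

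Since $h^{-p}\le L^{\kappa_c}M$, the number of queries made for one parent in either batch is
$$O\Big(L\epsilon_\ell^{-2}(w')^p\big(w^{-d}+Lh^{-p}\big)\Big)=O\Big(\frac{L^{2+\kappa_c}M}{m'\epsilon_\ell^2}\Big)\le\frac{N_\ell}{m'}.\tag{5}$$
This holds on every run. The phases last $O(L^{4+\kappa_c}T/\Lambda)$ steps in total, which is less than $T$ for large $c_0$.

**Regret.** All measurements take place at anchors. If $\ell\ge2$, each live atom in a parent $P$ was last processed in phase $\ell-1$ or $\ell$, within a subcell of $P$. By Lemma 4(c), its anchors have gap $O(\epsilon_{\ell-2}+e(P))$. For $\ell=1$ this bound is trivial, as $\epsilon_{-1}\ge1$.

By (4), (5) and Lemma 2(a), a batch of phase $\ell$, including its padding, has expected regret at most a constant times
$$\frac{N_\ell}{m'}\sum_P\big(\epsilon_{\ell-2}+e(P)\big)+N_\ell\epsilon_{\ell-1}\lesssim N_\ell\,\epsilon_{\ell-2}\lesssim L^{3+\kappa_c}\,T\epsilon_*.$$
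The last step uses $\Lambda_{\ell-2}\le\Lambda_\ell^2$. The final batch contributes $O(T\epsilon_K)$. Therefore
$$\mathbb E[R_T]\lesssim\big(L^{4+\kappa_c}+\Lambda^{2/3}\big)T\epsilon_*,$$
and so $\mathbb E[R_T]\le\Lambda T\epsilon_*$ for large $c_0$ and $T$.

**Simple regret.** Run only phase $K$, extend its last batch to time $T$, and report a uniform draw from the resulting list. By Lemma 5, the expected regret is $O(\epsilon_K)\le\Lambda\epsilon_*$. The number of batches is $2r(\epsilon_K,\zeta_K)$, which is $O(1)$, $O(\log z)$ and $O(z)$ in the three cases.

### B.3 Sharing Rounds in Regime II

Here $\kappa=q/\nu>\kappa_c$ and $\rho<a<1$. We introduce *background rounds* $j=1,2,\dots$ at accuracy $\epsilon_*$, with sides
$$\tilde w_j=\epsilon_*^{1/\nu}\Lambda_j^{c_2},\qquad c_2=\frac{p}{\nu(2\nu+p)}.$$
The first has parent $[0,1]^p$, and each later one has the preceding background beam as its parents.

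Let $\pi_*$ denote $\pi$ at accuracy $\epsilon_*$. Then $\pi_*(\tilde w_0)=1$, and
$$\pi_*(\tilde w_{j-1})\,\tilde w_j^{-d}=M\Lambda_{j-1}^{-c_2d(a-\rho)},\qquad \epsilon_*^{-\kappa_c}=M\Lambda_0^{-(\kappa-\kappa_c)}.$$
Choose a constant $j_0\ge1$ so large that, for all $j\ge1$, both quantities are at most $M\Lambda_{j+j_0}^{-2}$, and $\tilde w_j>\epsilon_{j+j_0}^{1/\nu}$. Background round $j$ then makes at most $N_{j+j_0}/m'$ queries per parent in each batch. This follows as in (5), because the factor $\Lambda_{j+j_0}^{-2}$ compensates for the finer accuracy.

Leave phases $1,\dots,j_0$ unchanged. Phase $\ell=j+j_0$ begins with background round $j$. Starting from that beam, it continues with rounds at accuracy $\epsilon_\ell$. The first of these has side $\tilde w_j$, and the rest follow the recursion (2), truncated at $\epsilon_\ell^{1/\nu}$. Each step reduces the logarithm of the side by at least $\kappa\log\Lambda_\ell/d$, and the total reduction needed is at most $c_2a^{-j_0}\log\Lambda_\ell$. So the phase has $O(1)$ rounds.

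Background rounds $1,\dots,j$, followed by these rounds, form a chain of accuracy $\epsilon_\ell$. We update the threshold and the incumbent list from its best record. The bounds (4) hold for all rounds. Each live atom in a parent was again last processed in phase $\ell-1$ or $\ell$, within a subcell of that parent. The regret analysis of Section B.2 therefore applies, and the number of batches is $O(K)=O(\log z)$. ∎

## Appendix C: Proof of Theorem 3 (Lower Bounds)

We regard each observation as generated at the time of its query, even though it is released later. All $o(1)$ terms are uniform over the algorithm and the parameters of the construction.

### C.1 Definitions and Auxiliary Lemmas

Let $\mu=L^{-2}$. A *module* is specified by a $\mu$-cell $D$, an accuracy $\epsilon\in[1/T,\sqrt{\epsilon_*}]$, and a power of two $\underline w$ satisfying
$$\epsilon^{1/\nu}L^{(p+1)/\nu}\le\underline w\le\overline w:=\big\lfloor\epsilon^{2/(2\nu+p)}\big\rfloor_2.\tag{6}$$
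Its amplitude is $\alpha=\epsilon L^{-2s-3}$. Its cells are the dyadic subcubes of $D$ with sides $w\in[\underline w,\overline w]$. There are $O(L)$ such sides.

Each cell of side greater than $\underline w$ is independently *open* with probability $2^{-(2\nu+p)}$. All other cells are *closed*. A cell is *active* if all larger cells of the module that contain it are open. A cell of side $w$ is therefore active with probability $(w/\overline w)^{2\nu+p}\asymp\pi(w)$.

Each cell $Q$ of side $w$ independently draws $\theta_Q$, the center of a uniformly random dyadic subcube of $[0,1]^q$ with side $w$. Its *dip* is
$$\phi_Q(x,\theta)=\psi_Q(x)\,\phi\big((\theta-\theta_Q)/w\big).$$
Here $\phi$ is a fixed smooth function with values in $[0,1]$, with $\phi(0)=1$ and support in $(-\frac12,\frac12)^q$. The smooth cutoff $\psi_Q$ has values in $[0,1]$, equals $1$ on $Q$, and vanishes at $\ell_\infty$-distance at least $\mu w$ from $Q$. Its derivatives of order $i$ are $O((\mu w)^{-i})$.

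Let $\chi_D$ be a similar cutoff, supported in the interior of $D$ and equal to $1$ at distance at least $\mu\cdot\mathrm{side}(D)$ from its boundary. The module's function is
$$\alpha\Big(\chi_D(x)-\sum_{Q\text{ active and closed}}\phi_Q(x,\theta)\Big).$$
Under the *null law* $\mathbb P$, the function $f$ is a sum of at most $L$ independent modules on distinct $\mu$-cells.

Now single out one module. Let $X$ be uniform on its cell $D$, independent of everything else. Let $Q_w$ be the cell of side $w$ containing $X$, and let $Q_w^+$ be the concentric cube of side $3w$. Define two further laws:

- $\mathbb P_w$ is $\mathbb P$ conditioned on $Q_w$ being active and closed.
- The *planted law* $\mathbb P_*$ draws $f$ as under $\mathbb P_{\underline w}$, deletes the dip of $Q_{\underline w}$, and then runs the algorithm.

Under these laws, $X$ is still uniform. Given $X$, all variables not fixed by the conditioning keep their independent distributions.

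**Lemma 6.** *(a) The joint laws of $f$ and the algorithm's run under $\mathbb P$ and $\mathbb P_{\underline w}$ are at total variation distance $o(1)$.*

*(b) With $\mathbb P_*$-probability $1-o(1)$, we have $\|f\|_k\le\Psi$ and $\Delta(x)\ge\alpha$ for all $x\notin Q_{\underline w}$.*

*Proof.* (a) Let $V_w$ be the number of active cells of side $w$. Under $\mathbb P$,
$$\mathbb E[V_w]\asymp L^{-2p}w^{2\nu}/\epsilon^2\gtrsim L^2.$$
As $w$ is halved, $V_w$ evolves as a Galton–Watson process with bounded offspring of mean $2^{-2\nu}<1$. Hence $\operatorname{Var}V_w\lesssim\mathbb E[V_w]$. The likelihood ratio of the two laws in (a) is $V_{\underline w}/\mathbb E[V_{\underline w}]$, whose variance is $O(L^{-2})$.

(b) At most $3^p$ dips of side $w$ are nonzero at any point. Bound their sum in $L^2$ and in $H^{\lceil s\rceil}$, and interpolate. Their contribution to $f$ then has $H^s$ norm
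$$O\big(\alpha\sqrt{V_w}\,w^{d/2}(\mu w)^{-s}\big)=O\big(\epsilon L^{-3}\sqrt{V_w}\,w^{-\nu}\big),$$
which has mean $O(L^{-3})$ under $\mathbb P$. There are $O(L^2)$ pairs of a side and a module. Each term $\alpha\chi_D$, cut off smoothly in $\theta$ outside the unit cube, has polynomially small norm. By Markov's inequality and (a), $\|f\|_k\le\Psi/2$ with $\mathbb P_{\underline w}$-probability $1-o(1)$. Deleting one dip changes the norm by $O(L^{-3})$.

Every $x\notin Q_{\underline w}$ either lies in no module, or lies in an active closed cell whose dip is present. In both cases $g(x)\le0$.

With probability $1-O(\mu L)$, the point $X$ is at relative distance at least $\mu$ from the boundary of $D$ and of every $Q_w$. Then no dip reaches $X$, and $g(X)=\alpha$. ∎

Let $n_w(t)$ be the number of the first $t$ queries whose $x$-coordinate lies in $Q_w^+$, and let $\tau_w=\epsilon^{-2}w^{-q}$. The *stopped history* $\mathcal H_w$ consists of $X$, the algorithm's random seed, and the queries and observations at all times $t$ with $n_w(t)\le\tau_w$.

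**Lemma 7.** *(a) Let $w'\le w$. Under $\mathbb P_w$, any given query, and also the reported point, lies in $Q^+_{w'}$ with probability $O(L^{2p}(w')^p/\pi(w))$. Consequently,*
$$\mathbb P_w\big(n_{w'}(t)>\tau_{w'}\big)\lesssim L^{2p}\,t\,\epsilon^2(w')^d/\pi(w).$$

*(b) The laws of $\mathcal H_w$ under $\mathbb P_w$ and $\mathbb P_*$ are at total variation distance $O(L^{-3})$.*

*Proof.* (a) Under $\mathbb P$, the point $X$ is independent of the run, so the probability is $O(L^{2p}(w')^p)$. The law $\mathbb P_w$ conditions on an event of probability $\asymp\pi(w)$. The display follows by Markov's inequality.

(b) Condition on $X$, the seed, and the variables of all cells other than $Q_w$ and its subcells. These have the same distribution under both laws. Then $f=f_0-\alpha\Xi$, where $f_0$ is fixed and $\Xi$ is the random sum of the dips contributed by $Q_w$ and its subcells.

The function $\Xi$ vanishes for $x\notin Q_w^+$. At a fixed $(x,\theta)$, at most $3^p$ dips of each side $w'\le w$ can contribute, and each is nonzero with probability at most $(w')^q$. By Minkowski's inequality, $\mathbb E[\Xi(x,\theta)^2]\lesssim w^q$ under either law.

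Let $\mathbb Q$ be the law of $\mathcal H_w$ when the algorithm runs on $f_0$. For fixed $\Xi$, the chain rule shows that the KL divergence from $\mathbb Q$ to the law under $f_0-\alpha\Xi$ is
$$\frac{\alpha^2}{2\sigma^2}\,\mathbb E_{\mathbb Q}\sum_{t:\,n_w(t)\le\tau_w}\Xi(x_t,\theta_t)^2.$$
The law $\mathbb Q$ does not depend on $\Xi$. Averaging over $\Xi$ and using convexity bounds the divergence from $\mathbb Q$ to either mixture by $O(\alpha^2w^q\tau_w)=O(L^{-6})$. Pinsker's inequality and the triangle inequality complete the proof. ∎

### C.2 One Ladder Step per Batch

**Lemma 8.** *Let $\zeta\ge c_3\log L$ for a large constant $c_3$, and suppose that $J=r(\epsilon,\zeta)-2\ge1$. Let the module have $\underline w=\lfloor w_J\rfloor_2$, with $w_J$ from (2). Let $0\le t^-<t^+$ be times within the horizon such that*
$$t^-\le\epsilon^{-2-2d/(2\nu+p)}e^{-\zeta/2},\qquad t^+\le\epsilon^{-2-\kappa_s}e^{\zeta/2}.$$
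*Let $H$ be the event that fewer than $J$ batch endpoints lie in $(t^-,t^+)$. Then*
$$\mathbb P(H)\le\mathbb P_*\big(n_{\underline w}(t^+)\le\epsilon^{-2-q/\nu}\big)+o(1).$$

*Proof.* By Lemma 1, $w_J\ge\epsilon^{1/\nu}e^{\zeta/d}$ and $J=O(L)$. In particular, (6) holds. Round each $w_i$ down to a power of two, so that (2) holds up to constant factors.

Let $T_0=t^-$. For $i\ge1$, let $T_i$ be the minimum of $t^+$ and the $i$-th endpoint after $t^-$, with $T_i=t^+$ if there is no such endpoint. Then $H=\{T_J=t^+\}$. The seed and the observations up to $T_i$ determine $T_{i+1}$ and all queries up to $T_{i+1}$. Define
$$A_i=\{n_{w_i}(T_i)\le\tau_{w_i}\}.$$
Both $A_i$ and $A_i\setminus A_{i+1}$ are determined by $\mathcal H_{w_i}$, since on $A_i$ this history contains every observation up to $T_i$. Lemma 7 therefore gives
$$\mathbb P_*(A_0^c)\lesssim L^{-3}+L^{2p}\,t^-\epsilon^2w_0^d\lesssim L^{-3}+L^{2p}e^{-\zeta/2},$$
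and, for $0\le i<J$,
$$\mathbb P_*(A_i\setminus A_{i+1})\lesssim L^{-3}+L^{2p}\,\frac{t^+\epsilon^2w_{i+1}^d}{\pi(w_i)}\lesssim L^{-3}+L^{2p}e^{-\zeta/2}.$$
Summing these bounds yields $\mathbb P_*(A_J)=1-o(1)$.

The event $A_J\cap H^c$ is determined by $\mathcal H_{\underline w}$. By Lemmas 6(a) and 7(b),
$$\mathbb P(H^c)\ge\mathbb P_{\underline w}(A_J\cap H^c)-o(1)\ge\mathbb P_*(A_J\cap H^c)-o(1)=1-\mathbb P_*(A_J\cap H)-o(1).$$
On $A_J\cap H$ we have $n_{\underline w}(t^+)\le\tau_{\underline w}\le\epsilon^{-2-q/\nu}$. ∎

### C.3 Completion of the Proof When $\kappa=\kappa_s$

Reporting a uniformly random $x_t$ turns cumulative regret $R$ into simple regret $R/T$ with the same batches. Every lower bound for simple regret thus applies to cumulative regret too.

**Sequential algorithms.** Use one module, chosen as follows.

- If $\kappa=2d/(2\nu+p)$, take $\epsilon^{-2-\kappa}=TL^{2p+1}$ and $\underline w=\overline w$. Lemma 7(a) gives $\mathbb P_{\underline w}(n_{\underline w}(T)>\tau_{\underline w})=o(1)$.
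- If $\kappa=q/\nu$, take $\epsilon^{-2-\kappa}=TL^{1+q(p+1)/\nu}$ and the least $\underline w$ allowed by (6). Then $\tau_{\underline w}\ge T$, so that probability is zero.

In both cases, Lemma 7(a) and (6) give $\mathbb P_{\underline w}(x^{(T)}\in Q_{\underline w})=O(L^{-2})$. The event $\{n_{\underline w}(T)\le\tau_{\underline w},\ x^{(T)}\notin Q_{\underline w}\}$ is determined by $\mathcal H_{\underline w}$. By Lemma 7(b), it has $\mathbb P_*$-probability $1-o(1)$. By Lemma 6(b), some admissible $f$ has expected simple regret at least $\alpha/2$. This exceeds $L^{-c_0}\epsilon_*$ for large $c_0$.

**Simple regret with $B$ batches.** Append one batch that queries $x^{(T)}$ another $T$ times. Use one module with
$$\epsilon=\Lambda^2\epsilon_*,\qquad\zeta=6(2+\kappa)\log\Lambda,\qquad t^-=0,\qquad t^+=2T.$$
For large $c_0$ and $z_0$, Lemma 8 applies, and $\log(1/\epsilon)/\zeta\asymp z$.

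If $B<J$, then $H$ always occurs. Since $\epsilon^{-2-q/\nu}<T$, Lemma 8 shows that $x^{(T)}\notin Q_{\underline w}$ with $\mathbb P_*$-probability $1-o(1)$. Some admissible $f$ then has expected simple regret at least $\alpha/2>\Lambda\epsilon_*$. Attaining factor $\Lambda$ therefore requires $B\ge r(\epsilon,\zeta)-2$. By Lemma 1, this is $\Omega(\log z)$ if $q\ne2\nu$, and $\Omega(z)$ if $q=2\nu$.

**Cumulative regret in Regime III.** Let $A=4(2+\kappa)$ and $K=\lfloor\log_A\sqrt z\rfloor$. Define
$$\Gamma_\ell=\Lambda^{A^\ell},\qquad\epsilon_\ell=\Gamma_\ell\epsilon_*,\qquad\zeta_\ell=2(2+\kappa)\log\Gamma_\ell,\qquad t_\ell=\big\lfloor T/\sqrt{\Gamma_\ell}\big\rfloor.\tag{7}$$
For $1\le\ell\le K$ we have $\log\Gamma_\ell\le L/\sqrt z$. For large $z_0$, it follows that $\epsilon_\ell\le\sqrt{\epsilon_*}$ and that $J_\ell=r(\epsilon_\ell,\zeta_\ell)-2\gtrsim\log z$. Moreover,
$$\epsilon_\ell^{-2-\kappa}=Te^{-\zeta_\ell/2}\le t_\ell/2,\qquad t_{\ell+1}\le Te^{-\zeta_\ell}.\tag{8}$$

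Let the null law $\mathbb P$ contain one module for each $\ell\le K$, with the smallest side prescribed by Lemma 8. Since $\kappa=2d/(2\nu+p)$, (8) shows that the lemma applies to module $\ell$ with the window $(t_{\ell+1},t_\ell)$.

Suppose that the algorithm attains factor $\Lambda$, and plant in module $\ell$. If $n_{\underline w}(t_\ell)\le t_\ell/2$ and the conclusion of Lemma 6(b) holds, then $f$ is admissible and $R_T\ge\alpha_\ell t_\ell/2$. By Markov's inequality, this has probability at most
$$\frac{2\Lambda T\epsilon_*}{\alpha_\ell t_\ell}\lesssim\frac{\Lambda L^{2s+3}}{\sqrt{\Gamma_\ell}}=o(1).$$
By Lemma 8, with $\mathbb P$-probability $1-o(1)$ the window $(t_{\ell+1},t_\ell)$ contains at least $J_\ell$ endpoints. The windows are disjoint, and $\mathbb P$ is the same for all $\ell$. Taking expectations gives
$$B\ge\tfrac12\sum_{\ell=1}^KJ_\ell\gtrsim(\log z)^2.$$

### C.4 Completion of the Proof in Regime I

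Here $\kappa=p/\nu$. We place the bumps of Scarlett et al. (2017) at the bottom of a slope. Let $f_0(x,\theta)=c\sum_{i=1}^q\theta_i$, with $c>0$ small enough that $\|f_0\|_k\le\Psi/2$. Fix a smooth $\varphi$ with values in $[0,1]$, supported in $(-\frac12,\frac12)^d$ and equal to $1$ on $[-\frac14,\frac14]^d$.

For small $\epsilon$, let $w=\lfloor C\epsilon^{1/\nu}\rfloor_2$. For each $w$-cell $Q$ with center $x_Q$, define
$$f_Q(x,\theta)=f_0(x,\theta)+\epsilon\,\varphi\big((x-x_Q,\theta)/w\big).$$
For a large constant $C$, we have $\|f_Q\|_k\le\Psi$. Since $\nu\ge1$, we also have $g(x_Q)\ge\min\{\epsilon,cw/4\}=\epsilon$, while $g=0$ outside the interior of $Q$.

The bumps have disjoint supports. Averaged over $Q$, the KL divergence from the first $t$ steps under $f_0$ to those under $f_Q$ is therefore $O(t\epsilon^2w^p)=O(t\epsilon^{2+\kappa})$.

First take $t=T$ and $\epsilon=\epsilon_*/L$, so that the average total variation distance is $o(1)$. The reported point lies in the interior of at most one $Q$. Hence some $f_Q$ has expected simple regret at least $\epsilon/2$, which proves the sequential bound.

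Next take the parameters (7), with $\epsilon=\epsilon_\ell$ and $t=t_{\ell+1}$. By (8), the average total variation distance is again $o(1)$. Let $H$ be the event that $(t_{\ell+1},t_\ell)$ contains no endpoint. Let $H_Q$ be the event that $H$ occurs and at most half of the first $t_\ell$ queries lie in the interior of $Q$.

Each $H_Q$ is determined by the seed and the first $t_{\ell+1}$ observations. On $H$, all but at most one of the $H_Q$ occur. Under $f_Q$, the event $H_Q$ forces $R_T\ge\epsilon_\ell t_\ell/2$, so it has probability $o(1)$ if the algorithm attains factor $\Lambda$. Averaging over $Q$ shows that $H$ has probability $o(1)$ under $f_0$. Summing over the $K$ disjoint windows gives $B\ge K/2\gtrsim\log z$. ∎
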